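# Sparse Adaptive Filtering under Arbitrarily Coloured Input: Near-Oracle Error in Almost Linear Time for a Fixed Number of Tap Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_0$ norm constrained recursive least squares (RLS) filter is predicted to reduce the error of RLS in proportion to the fraction of active taps. The prediction assumes white input and independent regressors. We show that the same gain in output error, up to a subpolynomial factor, is attainable under every input spectrum at a subpolynomial cost per sample, when the active taps form a fixed number of clusters.

Let an $N$-tap system have $K$ clusters of length $D$ at unknown positions, with $K$ fixed and $D$ arbitrary. Assume stationary Gaussian input, white Gaussian noise of power $P_\nu$, and a polynomially bounded signal to noise ratio. For every $\delta>0$ and every sufficiently large memory $n\ge N\log^6 n$, we construct a causal block filter with excess mean square error $O(n^{\delta}DP_\nu/n)$. It uses $n^\delta$ expected, amortized arithmetic operations per sample. The spectrum is unknown and may be singular, and no independence, mixing or incoherence condition is used. Within the observation window, the bound holds for arbitrary deterministic input. The main tool is a regularity lemma for sets of frequencies. Its constants make the result asymptotic rather than practical.

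## I. Introduction

Echo paths and multipath channels are often long, with their energy confined to a few groups of taps [2]. Conventional adaptive filters pay for every tap, active or not. Sparsity aware filters such as ZA-LMS [3], $l_0$ LMS [4], SPARLS [5] and $l_0$ RLS [6] try to pay only for the active ones. Following the method of [7], Mukhopadhyay, Das and Chakraborty [1] analyzed $l_0$ RLS. They found that its steady state error, relative to that of RLS, can approach the fraction of active taps. This is the gain of an oracle that knows the support.

The input in [1] is white, and it is argued there that pre-whitening removes this restriction. However, the rotation that decorrelates the regressors also destroys the sparsity of the system. The point matters because coloured input is the usual reason for choosing RLS. We therefore ask whether a cheap filter can have both the oracle gain and insensitivity to the input spectrum.

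Exhaustive search over supports has near-oracle prediction error for every design matrix. In contrast, there are ill-conditioned designs on which every separable penalty has bad local minima [8]. The published efficient methods need additional structure.

- Kelner, Koehler, Meka and Rohatgi treat precision matrices of small treewidth [9] and covariances with few outlying eigenvalues [10]. For $K$ active taps and an arbitrary covariance, their running time is about $N^{K-\Omega(1/K)}$ [10].
- Chandrasekaran, Meka and Stavropoulos [11] allow any design and run in polynomial time. They require a random support, and their error decays as $n^{-1/2}$.
- An input that is flat on a single band leads to Fourier-sparse interpolation without a frequency gap [12], [13]. That theory concerns samples from an interval.

We allow every spectrum, every placement of a fixed number of clusters, and every cluster length. A record of $n$ samples is processed in time $n^{1+\delta}$, so the $n\times N$ data matrix is never formed (Theorem 4.2). On an actual tapped delay line this gives a causal filter whose cost per sample is asymptotically below that of direct-form LMS (Theorem 4.3). We also show that exact $l_0$ constrained least squares is insensitive to colour, up to logarithms, at every sparsity level (Corollary 4.2).

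The main new step is Lemma 4.1. It splits any set of frequencies into a few bands. On each band, all shifts of the input that are coherent with the input lie, to high precision, in one small subspace.

Several ingredients are borrowed. The choice of a threshold at which the large spectrum stops growing appears in work on approximate duality [15]. We use the dependent random choice proof of the Balog–Szemerédi–Gowers theorem and Ruzsa's covering argument [16], [17], a trace count in the manner of Landau [18], and outlier removal as in [19]. The pursuit is related to the coherence bands of [14] and the iterative peeling of [10].

## II. Preliminaries

The unknown system is $\mathbf s\in\mathbb R^N$. The regressor is $\mathbf x_t=[x(t),\dots,x(t-N+1)]^T$, and the output is
$$y_t=\mathbf s^T\mathbf x_t+\nu_t .$$
For an estimate $\mathbf w$ we write $\mathbf h=\mathbf w-\mathbf s$. Given a memory $n$, put
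$$L=\lfloor n/\log^5n\rfloor,\qquad W=\{L,\dots,n-L\}.$$
A block filter recomputes $\mathbf w$ every $L$ samples from past data. By stationarity we may take the update to follow time $n-1$. The steady state excess mean square error is then
$$\mathrm{EMSE}=\frac1L\,\mathbb E\sum_{t=n}^{n+L-1}(\mathbf h^T\mathbf x_t)^2 .$$
We measure output error because a singular spectrum need not determine the coefficients. For comparison, least squares on $n$ samples with a full rank design has mean error $NP_\nu/n$ on those samples. An oracle replaces $N$ by the number of active taps.

For $t,\omega\in\mathbb Z_M$ let $e_t(\omega)=\exp(2\pi\mathrm i\,t\omega/M)$. The transform $\mathcal Fp=M^{-1/2}\sum_tp(t)e_t$ is unitary, and it turns a cyclic delay by $t$ into multiplication by $e_t$. Products of functions are pointwise. Unmarked norms are Euclidean or operator norms, and $\Pi_V$ is the orthogonal projection on $V$.

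Running times count operations in exact real arithmetic. Subspaces are stored by orthonormal bases, and a $d\times d$ Hermitian eigendecomposition is charged $O(d^3)$. Besides the FFT and standard concentration bounds, we use three published facts.

- **F.1** (Plünnecke–Ruzsa [16, Ch. 6]). If a finite nonempty subset of an abelian group satisfies $|\mathcal A-\mathcal A|\le\Delta|\mathcal A|$, then $|j\mathcal A-l\mathcal A|\le\Delta^{j+l}|\mathcal A|$. Here $j\mathcal A$ is the $j$-fold sumset.
- **F.2** [20]. Let $\mathbf Z$ be the shift matrix. Suppose that $\mathbf\Phi$ is an $N\times N$ positive definite matrix and that $\mathbf\Phi-\mathbf Z\mathbf\Phi\mathbf Z^T$ is given as a sum of $O(1)$ rank one matrices. Then a linear system with matrix $\mathbf\Phi$ can be solved in $O(N\log^2N)$ operations.
- **F.3** [21]. A given filter of length $N\le L$ can be run for $L$ samples, without delay, in $O(L\log^2L)$ operations.

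## III. Modelling and assumptions

- **A.1** The support of $\mathbf s$ is covered by $K$ intervals of $D\le N$ taps each. The filter knows $K$ and $D$.
- **A.2** The noise is i.i.d. $\mathcal N(0,P_\nu)$ and independent of the input.
- **A.3** The input is a zero mean stationary Gaussian sequence of known power $P_x>0$.
- **A.4** The memory $n$ is a power of two, and $n\ge N\log^6n$.

Some comments on these assumptions are in order.

1. In A.1 the positions and values of the taps are arbitrary. The case $D=1$ is ordinary $K$-sparsity. Since $D$ is unrestricted, the number of active taps may grow with $N$.
2. Assumption A.3 allows spectral lines, gaps, singular continuous spectra and spectra that depend on $N$. None of our constants depends on the spectrum.
3. Assumption A.4 corresponds to the long memory regime $N(1-\lambda)\ll1$ of [1], where $\lambda$ is the forgetting factor. Rounding $n$ to a power of two affects only constants.
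4. The analysis in [1] replaces the sample covariance by its mean. This fails under A.3, since the input need not be ergodic. Instead we compare the near future directly with the observed past.

**Lemma 3.1.** *For every $a\ge1$ there are $C$ and $n_0$ such that the following holds under A.3 and A.4 for $n\ge n_0$. With probability at least $1-n^{-a}$, simultaneously for all $\mathbf h\in\mathbb R^N$,*
$$\frac1L\sum_{t=n}^{n+L-1}(\mathbf h^T\mathbf x_t)^2\le\frac{C\log^4n}{n}\sum_{t\in W}(\mathbf h^T\mathbf x_t)^2+n^{-a}P_x\|\mathbf h\|^2 .$$

*Proof.* See Appendix A. ∎

## IV. Performance analysis

### A. Splitting the frequency axis

Suppose that the input has equal power on a set $\Omega$ of frequencies. If $\Omega$ is an arc or a comb, the shifts that are strongly coherent with the input nearly span a small space. If $\Omega$ is a union of two combs with comparable coprime periods, they do not, and the combs must first be separated. The next lemma shows that such a separation is always possible. A *band* here is an arbitrary set of frequencies.

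**Lemma 4.1 (regularity).** *For every $a\ge1$ and $\gamma\in(0,1)$ there is $C=C(a,\gamma)\ge1$ with the following property. Let $M\ge2$, $\epsilon=M^{-a}$ and $\Omega\subseteq\mathbb Z_M$. Let $V\subseteq\mathbb C^\Omega$ be a subspace, and let*
$$B\ge\max\{128,\ \dim V,\ 1+\log_2(1+\epsilon^{-2})\}.$$
*In expected time $M^{1+2\gamma}B^C$ one can partition $\Omega$ into at most $B^C$ bands and compute, for each band $\Omega'$, subspaces $V',V^+\subseteq\mathbb C^{\Omega'}$ and a set $T\subseteq\mathbb Z_M$ such that:*

1. *$\dim V'\le B$ and $\dim V^+\le M^\gamma B^C$;*
2. *$\operatorname{dist}(v|_{\Omega'},V')\le\epsilon\|v\|$ for all $v\in V$;*
3. *$\|\Pi_{V'}e_t\Pi_{V'}\|\le1/B$ for all $t\notin T$;*
4. *$\operatorname{dist}(e_tv,V^+)\le\epsilon\|v\|$ for all $t\in T$ and $v\in V'$.*

*Proof.* See Appendix B. ∎

### B. Pursuit over the bands

Let $Y\in\mathbb C^M$ be a noisy observation of $\sum_{i=1}^Ke_{t_i}v_i$, where the $v_i$ lie in a known subspace $V$. The pursuit grows a tree of depth $K$ from the root $(\mathbb Z_M,V)$.

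1. At each node of depth less than $K$, apply Lemma 4.1.
2. On each resulting band $\Omega'$, put $\Pi_t=\Pi_{e_tV'}$ and choose
$$t^*\in\arg\max_t\big\|\Pi_t(I-\Pi_0)Y|_{\Omega'}\big\| .$$
Create the child $(\Omega',\ V'+V^++e_{t^*}V^+)$.
3. At each leaf, project the restriction of $Y$ on the subspace of that leaf. The leaves partition $\mathbb Z_M$, so these projections define an estimate $\hat f$.

Each level either merges two unknown delays, absorbs one into the known subspace, or leaves only terms at the noise level. For clusters of length $D$, the pursuit is run separately on about $D$ arcs of frequencies.

**Theorem 4.1.** *Fix $K\ge1$, $A\ge1$ and $\delta\in(0,1)$. There are $\beta>0$, $M_0$ and a randomized algorithm with the following property. Its input is a power of two $M\ge M_0$, an integer $1\le D\le M$, a subspace $V\subseteq\mathbb C^M$ of dimension at most $M^\beta$, and $Y\in\mathbb C^M$. It returns $\hat f$ in expected time $M^{1+\delta}$.*

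*There is a set $\mathcal U$ of at most $M^{4K+3}$ vectors of norm at most one, determined by $V$, $D$ and the random bits, for which the following holds. Whenever*
$$Y=f+z+\xi,\qquad f=\sum_{t\in\mathcal S}e_tv_t,\qquad v_t\in V,$$
*and $\mathcal S$ is covered by $K$ intervals of length $D$, we have*
$$\|\hat f-f\|\le M^\delta\Big(\sqrt D\max_{u\in\mathcal U}|\langle\xi,u\rangle|+\|z\|\Big)+M^{-A}\sum_{t\in\mathcal S}\|v_t\|. \tag{1}$$

*Proof.* See Appendix C. ∎

### C. Error within the observation window

Put $M=2n$. Let $\tilde x$ be the function on $\mathbb Z_M$ that equals $x(t)$ for $-N<t<n$ and vanishes elsewhere. With $m=\lceil\log^{12}n\rceil$, define the taper
$$\chi(t)=\Pr\Big\{\mathrm{Bin}\Big(m,\frac{1+\sin(\pi t/n)}2\Big)\ge m\Big(\frac12+\frac L{2n}\Big)\Big\}.$$
Apply Theorem 4.1 to
$$Y=\mathcal F(\chi\,y\,1_{[0,n)}),\qquad V=\operatorname{span}\{\mathcal F(e^{2\pi\mathrm ijt/M}\tilde x(t)):|j|\le m\}.$$
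For $t\in W$ set $g_t=\operatorname{Re}(\mathcal F^{-1}\hat f)(t)/\chi(t)$. Given $\mu>0$, the weight vector is
$$\mathbf w=\arg\min_{\mathbf v\in\mathbb R^N}\ \sum_{t\in W}(g_t-\mathbf v^T\mathbf x_t)^2+\mu\|\mathbf v\|^2. \tag{2}$$
It need not be sparse. Write
$$\mathcal R=\sum_{t\in W}(\mathbf h^T\mathbf x_t)^2+\mu\|\mathbf h\|^2 .$$

**Theorem 4.2.** *Fix $K\ge1$, $A\ge1$ and $\delta\in(0,1)$. Let $n\ge\max\{N,n_0(K,A,\delta)\}$ be a power of two, and assume A.1 and A.2. Let the input be any deterministic sequence, and let $y_t=\mathbf s^T\mathbf x_t+b_t+\nu_t$ for $0\le t<n$, where $b$ is any deterministic disturbance. Then (2) is computed in expected time $n^{1+\delta}$, and*
$$\mathbb E\,\mathcal R\le n^\delta\big(DP_\nu+\|b\|^2\big)+\big(n^{-A}\|\tilde x\|^2+\mu\big)\|\mathbf s\|^2 .$$

*Proof.* See Appendix D. ∎

The disturbance $b$ accounts for systems that are only approximately sparse.

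### D. Steady state excess mean square error

**Theorem 4.3.** *Fix $K\ge1$, $A\ge1$ and $\delta\in(0,1)$, and assume A.1–A.4 with $n\ge n_0(K,A,\delta)$. Consider the causal filter that recomputes (2) every $L$ samples, with $\mu=n^{-A}P_x$. It uses at most $n^\delta$ expected, amortized operations per sample, and*
$$\mathrm{EMSE}\le n^\delta\,\frac{DP_\nu}{n}+n^{-A}P_x\|\mathbf s\|^2 .$$

*Proof.* Put $\Sigma=(nP_x)^{-1}\sum_{|t|\le2n}x(t)^2$. By Minkowski's inequality, its first four moments are bounded by absolute constants. We first show that, for any estimator and any $\alpha\ge0$,
$$\mathbb E[\mathcal R\mid x]\le\alpha(1+\Sigma)\quad\Longrightarrow\quad\mathrm{EMSE}\le C_A\,\alpha\,\frac{\log^4n}{n}. \tag{3}$$
Use Lemma 3.1 with $a=2A+4$. On its event, which depends only on $x$, the block error is at most $C\mathcal R\log^4n/n$. On the complement it is at most $nP_x\Sigma\|\mathbf h\|^2\le n^{A+1}\Sigma\mathcal R$. By the Cauchy–Schwarz inequality, the complement contributes $O(\alpha\, n^{A+1}n^{-a/2})=O(\alpha/n)$. This proves (3).

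Now condition on $x$ and apply Theorem 4.2 with parameters $A+1$ and $\delta/2$. The hypothesis of (3) holds with $\alpha=n^{\delta/2}DP_\nu+\mu\|\mathbf s\|^2$, and the error bound follows for large $n$. By F.3, the cost per sample is $n^{1+\delta/2}/L+O(\log^2n)\le n^\delta$. ∎

**Corollary 4.1.** *Fix $K,A,\delta$ as above and assume A.1–A.4. Suppose that $n\le N^A$ and $P_x\|\mathbf s\|^2\le n^AP_\nu$. For all sufficiently large $N$, a causal filter with $N^\delta$ expected, amortized operations per sample attains*
$$\frac{\mathrm{EMSE}}{NP_\nu/n}\le N^\delta\,\frac DN .$$

*Proof.* Apply Theorem 4.3 with parameters $A+1$ and $\delta/(2A)$. ∎

The oracle ratio for $K$ full clusters is $KD/N$. Thus the gain predicted in [1] is attained in output error, up to $N^\delta$, for every spectrum. If computation is disregarded, the restriction to fixed $K$ can be dropped.

**Corollary 4.2.** *Fix $A\ge1$. Let $n$ be the largest power of two with $n\le1/(1-\lambda)$. Assume A.2–A.4 with $n\ge n_0(A)$, and let $\|\mathbf s\|_0\le K$ for any $1\le K\le N$. For any starting time $t_0\le0$ and $\mu=n^{-A}P_x$, let $\mathbf w$ minimize*
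$$\sum_{t=t_0}^{n-1}\lambda^{n-1-t}(y_t-\mathbf w^T\mathbf x_t)^2+\mu\|\mathbf w\|^2\quad\text{subject to }\|\mathbf w\|_0\le K .$$
*Then $\mathrm{EMSE}\le C_A(1-\lambda)KP_\nu\log^5n+n^{-A}P_x\|\mathbf s\|^2$.*

*Proof.* Let $\mathbf X$ and $\tilde\nu$ be the data matrix and the noise vector, with row $t$ scaled by $\lambda^{(n-1-t)/2}$. Let $\Pi$ range over the projections on spans of at most $2K$ columns. Comparing the costs of $\mathbf w$ and $\mathbf s$ gives
$$\|\mathbf{Xh}\|^2+\mu\|\mathbf w\|^2\le2\langle\tilde\nu,\mathbf{Xh}\rangle+\mu\|\mathbf s\|^2\le\tfrac12\|\mathbf{Xh}\|^2+2\max_\Pi\|\Pi\tilde\nu\|^2+\mu\|\mathbf s\|^2 .$$
Gaussian concentration and a union bound show that the maximum has conditional mean $O(KP_\nu\log n)$. Since $\lambda^n\ge1/4$, we obtain $\mathbb E[\mathcal R\mid x]=O(KP_\nu\log n+\mu\|\mathbf s\|^2)$. Now apply (3). ∎

## V. Conclusion

For a fixed number of tap clusters, long memory and polynomially bounded signal to noise ratio, the colour of a stationary Gaussian input costs at most a subpolynomial factor, both in output error and in work per sample. The filter that achieves this is not the $l_0$ RLS recursion, and we make no claim about that recursion. Our threshold $n_0$ is a tower of exponentials of height $O(K)$, so we report no simulations. We leave open whether a fast filter can have error polynomial in $K$ for all spectra and all supports.

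## Appendix A: Proof of Lemma 3.1

### A. One scalar process

Let $z_t$ be a real, zero mean, stationary Gaussian sequence. For $j\ge u\ge1$ and $Z=\sum_{i=1}^jz_{t-i}^2$, we claim that
$$\Pr\{z_t^2>4u^2Z/j\}\le4e^{-u/2}. \tag{4}$$
We may assume that the variance is positive. Let $R_i$ be the covariance of $i$ consecutive samples, and choose $\tau>0$ with $\log\det(I+\tau R_j)=u$. By Schur complements,
$$\frac{\det(I+\tau R_{i+1})}{\det(I+\tau R_i)}=1+q_i,\qquad q_i=\min_{c\in\mathbb R^i}\Big\{\|c\|^2+\tau\,\mathbb E\Big(z_t-\sum_{l=1}^ic_lz_{t-l}\Big)^2\Big\}.$$
The $q_i$ are nonincreasing. Hence $j\log(1+q_j)\le u$, and so $q_j\le2u/j$.

Let $c$ attain $q_j$, and let $r$ be its prediction residual. Since $\mathbb Ee^{-\tau Z/2}=e^{-u/2}$, we have $\Pr\{\tau Z\le1\}\le2e^{-u/2}$. Also $\Pr\{r^2>u\mathbb Er^2\}\le2e^{-u/2}$. Outside these two events,
$$z_t^2\le2\|c\|^2Z+2u\tau Z\,\mathbb Er^2\le2uq_jZ,$$
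which proves (4).

Take $u=C_1\log^2n$, with $C_1$ chosen below. Put $\rho=8u^2/n$ and $W'=\{2L,\dots,n-L\}$. Apply (4) at each $t$ with $n-L<t<n+2L$, using $j=t-2L\ge n/2$. Each new sample then increases the accumulated energy by a factor of at most $1+\rho$, and $(1+\rho)^{3L}\le2$ for large $n$. Thus, except with probability $12Le^{-u/2}$,
$$z_t^2\le2\rho\sum_{t'\in W'}z_{t'}^2\qquad(n\le t<n+2L). \tag{5}$$

### B. All filters near one frequency

Normalize $P_x=1$ and $\|\mathbf h\|_1\le1$. Let $m=\lceil(a+4)\log_2n\rceil$. Put $g(j)=\sin^m(\pi j/L)$ for $0\le j<L$, and $g(j)=0$ otherwise. For large $n$ we have $\|g\|^2\ge1/4$ and, by A.4, $L\ge8N$.

Let $\varphi$ be one of the $2L$ filters $g(j)\cos\omega j$ and $g(j)\sin\omega j$, where $\omega=2\pi l/L$ and $0\le l<L$. The filter $\varphi*\mathbf h$ is supported on $[0,L+N)$, and its entries are bounded by one.

For $-N<j<L+N$, the value $g(j)$ differs from $\sin^m(\pi j/L)$ by at most $(\pi N/L)^m\le2^{-m}$. Hence $\varphi*\mathbf h$ is entrywise within $2^{-m}$ of the span, on $[0,L+N)$, of the sines and cosines with frequencies $\omega+\pi k/L$, $|k|\le m$. This span has dimension at most $4m+2$ and does not depend on $\mathbf h$.

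Take a net of the ball of radius $\sqrt n$ in this span. We obtain a deterministic set of $e^{O(m^2)}$ filters $p$ such that every $\varphi*\mathbf h$ is within $2\sqrt n\,2^{-m}$ of one of them.

Choose $C_1=C_1(a)$ large. With probability at least $1-n^{-a}$, inequality (5) holds for all the stationary processes $p*x$ arising from all $\varphi$, and also $\sum_{|t|\le2n}x(t)^2\le n^2$. On this event, passing to the net changes each relevant output by at most $\epsilon_1=2n^{3/2}2^{-m}$. With $z=\mathbf h*x$, it follows that
$$(\varphi*z)_t^2\le8\rho\sum_{t'\in W'}(\varphi*z)_{t'}^2+n\epsilon_1^2\qquad(n\le t<n+2L). \tag{6}$$

### C. Summing over frequencies

By Parseval's identity, $\sum_\varphi(\varphi*z)_t^2=L\sum_jg(j)^2z_{t-j}^2$. Moreover $t'-j\in W$ whenever $t'\in W'$ and $0\le j<L$. Summing (6) over $\varphi$ therefore gives
$$\sum_jg(j)^2z_{t-j}^2\le8\rho\|g\|^2\sum_{t'\in W}z_{t'}^2+2n\epsilon_1^2 .$$
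Now sum over $n\le t<n+2L$. Each of $z_n^2,\dots,z_{n+L-1}^2$ receives total weight $\|g\|^2$, so
$$\frac1L\sum_{t=n}^{n+L-1}z_t^2\le16\rho\sum_{t\in W}z_t^2+16n\epsilon_1^2 .$$
The last term is at most $64n^{-2a-4}$. The lemma follows by homogeneity, since $\|\mathbf h\|_1^2\le n\|\mathbf h\|^2$. ∎

## Appendix B: Proof of Lemma 4.1

Set
$$k=\lceil4(2a+3)/\gamma\rceil,\qquad J=\lceil2(4k+9)/\gamma\rceil,\qquad\Lambda=M^{1/J},\qquad Q=M^{\gamma/4}.$$
Let $\Omega_0\neq\emptyset$ be the part of $\Omega$ not yet assigned. We construct one band that contains a fraction at least $B^{-11^J}/4$ of $\Omega_0$. Since $\log M\le B$, repeating the construction exhausts $\Omega$ with at most $B^C$ bands.

### A. Choosing a threshold

Write $\operatorname{av}$ for the average over $\Omega_0$. Put $r(t)=\operatorname{av}e_t$ and $S_\eta=\{t:|r(t)|\ge\eta\}$. For $\eta\le1$ these sets are symmetric and have between $1$ and $M$ elements. Hence some $\theta=B^{-11^j}$ with $0\le j<J$ satisfies
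$$|S_{\theta^{11}}|\le\Lambda|S|,\qquad S:=S_\theta. \tag{7}$$
Note that $\theta\le1/B\le1/128$.

If $\psi=|X|^{-1}\sum_{t\in X}c_te_t$ with $|c_t|=1$, then expanding the square gives
$$\operatorname{av}|\psi|^2\le\eta+|X|^{-2}\,\#\{(t,t')\in X^2:t-t'\in S_\eta\}. \tag{8}$$
For nonempty $X\subseteq S$, let $\phi_X$ denote this function with $c_t=\overline{r(t)}/|r(t)|$. Then $|\phi_X|\le1$ and $\operatorname{av}\phi_X\ge\theta$.

### B. Extracting an approximate group

Put $\alpha=\theta^2/2$. By (8) applied to $\phi_S$, at least $\alpha|S|^2$ ordered pairs in $S$ have their difference in $S_\alpha$. By (7), $|S_\alpha|\le\Lambda|S|$.

Call an element of $\mathbb Z_M$ *rare* if it has fewer than $\alpha^2|S|/32$ representations as a difference of two elements of $S_\alpha$. Draw $t_0$ uniformly from $S$, and let $X=S\cap(t_0+S_\alpha)$. Let $R$ count the ordered pairs in $X$ whose difference is rare.

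We have $\mathbb E|X|^2\ge\alpha^2|S|^2$. A given pair with rare difference lies in $X$ with probability at most $\alpha^2/32$. Thus $\mathbb E(|X|^2-16R)\ge\alpha^2|S|^2/2$. This variable is at most $|S|^2$, so with probability at least $\alpha^2/4$ it is at least $\alpha^2|S|^2/4$. Repeat the draw until that happens. Then
$$|X|\ge\alpha|S|/2,\qquad R\le|X|^2/16 .$$

Let $\mathcal A$ consist of the elements of $X$ that have a rare difference with at most $|X|/4$ elements of $X$. Then
$$|\mathcal A|\ge|X|/2\ge\theta^2|S|/8\ge\theta^3|S|. \tag{9}$$
For $p,p'\in\mathcal A$, at least $|X|/2$ elements $t\in X$ make neither $p-t$ nor $p'-t$ rare. Hence $p-p'$ has at least $2^{-12}\alpha^5|S|^3$ representations $(z_1-z_2)-(z_3-z_4)$ with $z_i\in S_\alpha$. There are at most $\Lambda^4|S|^4$ quadruples, so
$$|\mathcal A-\mathcal A|\le2^{20}\theta^{-12}\Lambda^4|\mathcal A|\le\Delta|\mathcal A|,\qquad\Delta:=\Lambda^4\theta^{-15}.$$
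All the required counts are convolutions, so each trial costs $O(M\log M)$.

### C. The approximate group has small numerical rank

Put $\phi=\phi_{\mathcal A}$ and
$$\Omega_1=\{\omega\in\Omega_0:|\phi(\omega)|\ge\theta/2\},\qquad\Gamma=\{\omega\in\mathbb Z_M:|\phi(\omega)|\ge\theta/(2Q)\}.$$
Then $|\Omega_1|\ge\theta|\Omega_0|/2$. Since $\|\phi\|^2=M/|\mathcal A|$, we also have $|\Gamma|\le4Q^2M/(\theta^2|\mathcal A|)$.

Let $\mathcal E\subseteq\mathbb C^M$ be spanned by the $e_t$ with $t\in(k+1)\mathcal A-\mathcal A$. By F.1, $\dim\mathcal E\le\Delta^{k+2}|\mathcal A|$. The quadratic form $F\mapsto\|F1_\Gamma\|^2$ on $\mathcal E$ has eigenvalues in $[0,1]$ and trace $|\Gamma|\dim\mathcal E/M$. Let $\mathcal E_1$ be the span of its eigenvectors with eigenvalue at least $1/2$. Then
$$\dim\mathcal E_1\le\Delta^{k+2}Q^2\theta^{-3},\qquad\operatorname{dist}(F,\mathcal E_1)^2\le2\|F1_{\Gamma^c}\|^2\quad(F\in\mathcal E).$$

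For $u\in\mathcal A-\mathcal A$, the function $e_u\phi^k$ belongs to $\mathcal E$. Outside $\Gamma$ its modulus is at most $(\theta/(2Q))^k$. Restrict to $\Omega_1$, where $|\phi|\ge\theta/2$, and divide by $\phi^k$. With $\mathcal Z=\phi^{-k}\,\mathcal E_1|_{\Omega_1}$, this gives
$$\operatorname{dist}(e_u|_{\Omega_1},\mathcal Z)\le\sqrt{2M}\,Q^{-k}\le\epsilon^2M^{-2}\qquad(u\in\mathcal A-\mathcal A). \tag{10}$$
The space $\mathcal Z$ is used only in the analysis.

### D. Removing frequencies of high leverage

Let $u_\omega$ be the rows of a matrix whose columns form an orthonormal basis of $V$. Start with $\Omega'=\Omega_1$, and define
$$G=\epsilon^2I+\sum_{\omega\in\Omega'}u_\omega^*u_\omega,\qquad\ell_\omega=u_\omega G^{-1}u_\omega^*,\qquad\tau=2B^3/|\Omega_1| .$$
While some $\omega\in\Omega'$ has $\ell_\omega>2\tau$, delete all frequencies with $\ell_\omega>\tau$ and recompute $G$. Since $\sum_{\omega\in\Omega'}\ell_\omega\le B$, one sweep deletes at most $|\Omega_1|/(2B^2)$ frequencies.

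If a sweep is followed by another, some surviving $\ell_\omega$ has more than doubled. As $G$ only decreases, $\det G$ has then at least halved. Also $\epsilon^2I\preceq G\preceq(1+\epsilon^2)I$. The number of sweeps is therefore at most $1+B\log_2(1+\epsilon^{-2})\le B^2$. The final set has $|\Omega'|\ge|\Omega_1|/2\ge\theta|\Omega_0|/4$, and it is our band.

Let $V'$ be spanned by those left singular vectors of the surviving matrix whose singular values are at least $\epsilon$. Property 2 holds, and $\dim V'\le B$. Every unit vector $v\in V'$ satisfies
$$|v(\omega)|^2\le2\ell_\omega\le4\tau\le16\theta^{-4}/|\Omega_0| . \tag{11}$$

### E. Covering the coherent lags

Let $v_1,\dots,v_d$ be an orthonormal basis of $V'$, and put
$$T=\{t:|\langle e_tv_i,v_j\rangle|\ge B^{-2}\text{ for some }i,j\}.$$
This set is computed with $d^2$ FFTs, and property 3 holds.

Let $T_0\subseteq T$ be maximal subject to the translates $t+\mathcal A$, $t\in T_0$, being disjoint. Then $T\subseteq T_0+\mathcal A-\mathcal A$. Suppose that $T_0$ is nonempty. A subset $T_1$ with $|T_1|\ge\theta^2|T_0|$ shares one witnessing pair $(i,j)$. Choose phases $c_t$ so that $\psi=|T_1|^{-1}\sum_{t\in T_1}c_te_t$ satisfies $\langle\psi v_i,v_j\rangle\ge\theta^2$. By (11) and the bound $|\phi|\ge\theta/2$ on $\Omega'$,
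$$\theta^4\le\|\psi v_i\|^2\le64\,\theta^{-6}\operatorname{av}|\psi\phi|^2 .$$
Hence $\operatorname{av}|\psi\phi|^2\ge2\theta^{11}$.

By disjointness, $\psi\phi$ has the form required in (8), with $X=T_1+\mathcal A$. Taking $\eta=\theta^{11}$ and using (7), we get $|T_1||\mathcal A|\le\theta^{-11}\Lambda|S|$. With (9) this yields $|T_0|\le\Lambda\theta^{-16}$.

By (10), every $e_tv_i$ with $t\in T$ is now within $\epsilon^2M^{-2}$ of the space $\sum_{t'\in T_0}\sum_je_{t'}v_j\,\mathcal Z|_{\Omega'}$. Its dimension is at most $\Lambda^{4k+9}Q^2\theta^{-15k-50}$, and hence at most
$$q:=\lfloor M^\gamma\theta^{-15k-50}\rfloor .$$

### F. Computing $V^+$

Start from $V^+=0$. While some $e_tv_i$ with $t\in T$ is farther than $\epsilon M^{-1/2}$ from $V^+$, adjoin it. On termination property 4 holds, since $d\le M$.

Suppose that $2q$ vectors were adjoined. They are independent, so $2q\le M$, and the product of their singular values exceeds $(\epsilon^2/M)^q$. The largest $q$ singular values are at most $\sqrt M$. By the preceding step, the other $q$ are at most $\sqrt M\epsilon^2M^{-2}$. The product is thus at most $(\epsilon^2/M)^q$, a contradiction. Hence $\dim V^+<2q$.

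After each addition, all distances are updated with $d$ FFTs. This step therefore costs $O(q^2M+qdM\log M)$. Since $\theta\ge B^{-11^J}$, property 1 and the running time follow for a suitable $C(a,\gamma)$. ∎

## Appendix C: Proof of Theorem 4.1

We first take $D=1$. Write $H=\sum_t\|v_t\|$.

### A. Parameters and cost

Let $a=A+1$, $\epsilon=M^{-a}$ and $\beta_K=\delta/(K+4)$. For $j=K,\dots,1$ define
$$\gamma_j=\beta_j/3,\qquad\beta_{j-1}=\frac{\beta_j}{3C(a,\gamma_j)},$$
and take $\beta=\beta_0$.

At depth $j-1$, use Lemma 4.1 with $\gamma=\gamma_j$ and $B=M^{\beta_{j-1}}$. For large $M$ this $B$ is admissible and at least $8K$. Indeed, by induction, the subspaces at depth $j$ have dimension at most $B+2M^{2\beta_j/3}\le M^{\beta_j}$.

Each node has at most $M^{\beta_K}$ children, so there are at most $M^{K\beta_K}$ leaves. Finding $t^*$ takes $\dim V'$ FFTs. The total expected cost is $O_K(M^{1+(K+2)\beta_K})$, which is at most $M^{1+\delta}$ for large $M$.

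### B. The test vectors

The tree depends on $Y$ only through the choices $t^*$. Assign independent random bits in advance to every possible sequence of band indices and choices. There are at most $M^{2j}$ such sequences of length $j$.

Let $\mathcal U$ contain the basis vectors of all possible leaves. For every possible band, let it also contain the vectors $(I-\Pi_0)e_tv$, where $t\in\mathbb Z_M$ and $v$ runs over the basis of $V'$. All vectors are extended by zero. Then $|\mathcal U|\le M^{2K+2}$.

Put $\Xi=\max_{u\in\mathcal U}|\langle\xi,u\rangle|$ and $\zeta=M^{\beta_K/2}\Xi+\|z\|$. On every band, $\|\Pi_t(I-\Pi_0)(z+\xi)\|\le\zeta$ for all $t$. At every leaf, the projection of $z+\xi$ also has norm at most $\zeta$.

### C. One level removes one unknown delay

Say that a node $(\Omega,V)$ has *type* $(k,E)$ if
$$f|_\Omega=v_0+\sum_{i=1}^ke_{t_i}v_i+r,\qquad v_i\in V,\qquad\sum_{i=0}^k\|v_i\|\le H,\qquad\|r\|\le E .$$
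Zero terms are allowed. The root has type $(K,0)$. We claim that for $k\ge1$, every child of a node of type $(k,E)$ has type
$$\big(k-1,\ 5K(E+\epsilon H+\zeta)\big).$$

Restrict to the band and project each $v_i$ on $V'$. No norm increases, and the remainder is now at most $E'=E+\epsilon H$.

*Case 1: one of $t_i$, $t_i-t^*$, or $t_i-t_j$ with $j\ne i$, lies in $T$.* By property 4, $e_{t_i}v_i$ is within $\epsilon\|v_i\|$ of $V^+$, $e_{t^*}V^+$, or $e_{t_j}V^+$, respectively. Replace it by its projection on that space. In the first two situations add the projection to $v_0$. In the third, add it to the $j$th term. The sum of the norms does not increase, so the child has type $(k-1,E'+\epsilon H)$.

*Case 2: none of these lags lies in $T$.* Let $\kappa=\max_{i\ge1}\|v_i\|$, attained at $i_0$. On the band,
$$u:=(I-\Pi_0)Y=\sum_{i=1}^ke_{t_i}v_i-\sum_{i=1}^k\Pi_0e_{t_i}v_i+(I-\Pi_0)(r+z+\xi).$$
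Property 3 gives $\|\Pi_{t'}\Pi_t\|\le1/B$ whenever $t-t'\notin T$. Using the maximality of $t^*$, we obtain
$$\kappa-\frac{2K\kappa}B-E'-\zeta\le\|\Pi_{t_{i_0}}u\|\le\|\Pi_{t^*}u\|\le\frac{2K\kappa}B+E'+\zeta .$$
Since $B\ge8K$, it follows that $\kappa\le4(E'+\zeta)$. Move all $k$ terms into the remainder. The child has type $(0,E'+4K(E'+\zeta))$, and the claim is proved.

After $K$ levels, every leaf has type $(0,\,2(5K)^K(\epsilon H+\zeta))$. Summing squared errors over the leaves gives
$$\|\hat f-f\|\le3(5K)^KM^{K\beta_K/2}(\epsilon H+\zeta).$$
For large $M$ this implies (1) with $D=1$.

### D. Clusters of any length

Let $D'$ be the least power of two with $D'\ge D$, and put $M'=M/D'$. If $M'\le M^\delta$, return $Y$ and let $\mathcal U$ be the standard basis. Then (1) holds because $\sqrt M\le\sqrt{2D}\,M^{\delta/2}$.

Otherwise, split the frequencies into $D'$ arcs $\omega=lM'+\omega'$, with $0\le\omega'<M'$. Write $t=D'p+u$ with $0\le u<D'$. At most $2K$ values of $p$ occur in $\mathcal S$, and
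$$e_t(\omega)=e^{2\pi\mathrm i\,p\omega'/M'}\;e^{2\pi\mathrm i\,ul/D'}\;e^{2\pi\mathrm i\,u\omega'/M}.$$
The first factor is a character of $\mathbb Z_{M'}$, and the second is constant on the arc. The phase of the third lies in $[0,2\pi)$. For large $M$, its Taylor polynomial in $\omega'$ of degree $\lceil\log M\rceil$ has error at most $M^{-A-3}$.

On each arc, $f$ is therefore within $M^{-A-3}H$ of a signal on $\mathbb Z_{M'}$ with at most $2K$ delays. The coefficient functions of this signal have total norm at most $2H$. They lie in the span of the products of the restriction of $V$ with polynomials of degree at most $\lceil\log M\rceil$.

Apply the case already proved on each arc, with parameters $2K$, $(A+2)/\delta$ and $\delta/2$. Include the Taylor error in $z$. If $\beta'$ is the corresponding exponent, then $\beta=\delta\beta'/2$ ensures the dimension condition. The error on an arc $I$ is at most
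$$M^{\delta/2}\big(\Xi+\|z|_I\|\big)+4M^{-A-2}H ,$$
where $\Xi$ now refers to the union of the test sets. Summing squares over the arcs gives (1). There are at most $M^{4K+3}$ test vectors. Including the orthonormalizations, the total expected cost is $O(D'(M')^{1+\delta/2})$, which is at most $M^{1+\delta}$. ∎

## Appendix D: Proof of Theorem 4.2

### A. Reduction to the cyclic model

The taper is a polynomial of degree at most $m$ in $\sin(\pi t/n)$, and $0\le\chi\le1$. The sine is nonpositive on $[n,2n)$ and at least $2L/n$ on $W$. For large $n$, Hoeffding's inequality gives
$$\chi\le e^{-(\log^2n)/3}\ \text{ on }[n,2n),\qquad\chi\ge\tfrac12\ \text{ on }W .$$

The cyclic convolution $c(t)=\sum_js_j\tilde x(t-j)$ equals $\mathbf s^T\mathbf x_t$ for $0\le t<n$. Put $p_j(t)=\chi(t+j)\tilde x(t)$. Then $\mathcal Fp_j\in V$ and $\|p_j\|\le\|\tilde x\|$, and
$$f:=\mathcal F(\chi c)=\sum_je_j\,s_j\mathcal Fp_j .$$
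This has the form required in Theorem 4.1, with $\dim V\le2m+1$ and $H\le\sqrt n\,\|\mathbf s\|\|\tilde x\|$. Moreover $Y=f+z+\xi$, where
$$\xi=\mathcal F(\chi\nu1_{[0,n)}),\qquad\|z\|\le\|b\|+e^{-(\log^2n)/3}\sqrt n\,\|\mathbf s\|\|\tilde x\| .$$

The set $\mathcal U$ is independent of the noise. The real and imaginary parts of each $\langle\xi,u\rangle$ are centred Gaussian variables with variance at most $P_\nu$. Hence $\mathbb E\,\Xi^2=O(KP_\nu\log n)$. Theorem 4.1, with parameters $A+1$ and $\delta/4$, now gives for large $n$
$$\mathbb E\sum_{t\in W}(g_t-\mathbf s^T\mathbf x_t)^2\le4\,\mathbb E\|\hat f-f\|^2\le n^\delta(DP_\nu+\|b\|^2)+n^{-A}\|\tilde x\|^2\|\mathbf s\|^2. \tag{12}$$

### B. Recovering the weight vector

Let $\mathbf X$ have rows $\mathbf x_t^T$ for $t\in W$. By (2), the vector $(\mathbf{Xw},\sqrt\mu\,\mathbf w)$ is the orthogonal projection of $(g,0)$ on a subspace that contains $(\mathbf{Xs},\sqrt\mu\,\mathbf s)$. Therefore
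$$\mathcal R\le\|g-\mathbf{Xs}\|^2+\mu\|\mathbf s\|^2 ,$$
and (12) gives the stated error bound.

The normal matrix $\mathbf\Phi=\mathbf X^T\mathbf X+\mu\mathbf I$ is positive definite. For $i,j\ge1$,
$$\Phi_{ij}-\Phi_{i-1,j-1}=x(L-i)x(L-j)-x(n-L+1-i)\,x(n-L+1-j).$$
Together with the first row and column, this expresses $\mathbf\Phi-\mathbf Z\mathbf\Phi\mathbf Z^T$ as a sum of four rank one matrices. The first column and $\mathbf X^Tg$ are computed by FFT. By F.2, solving (2) costs $O(n\log^2n)$. Forming $\chi$, $Y$ and $V$ costs $n\log^{O(1)}n$. The total expected time is at most $n^{1+\delta}$. ∎

## References

[1] S. Mukhopadhyay, B. K. Das and M. Chakraborty, "Performance analysis of $l_0$ norm constrained recursive least squares algorithm," arXiv:1602.03283, 2016.

[2] D. L. Duttweiler, "Proportionate normalized least-mean-squares adaptation in echo cancelers," *IEEE Trans. Speech Audio Process.*, 2000.

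[3] Y. Chen, Y. Gu and A. O. Hero, "Sparse LMS for system identification," *Proc. ICASSP*, 2009.

[4] Y. Gu, J. Jin and S. Mei, "$l_0$ norm constraint LMS algorithm for sparse system identification," *IEEE Signal Process. Lett.*, 2009.

[5] B. Babadi, N. Kalouptsidis and V. Tarokh, "SPARLS: The sparse RLS algorithm," *IEEE Trans. Signal Process.*, 2010.

[6] E. M. Eksioglu and A. K. Tanc, "RLS algorithm with convex regularization," *IEEE Signal Process. Lett.*, 2011.

[7] G. Su, J. Jin, Y. Gu and J. Wang, "Performance analysis of $l_0$ norm constraint least mean square algorithm," *IEEE Trans. Signal Process.*, 2012.

[8] Y. Zhang, M. J. Wainwright and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, 2017.

[9] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, "On the power of preconditioning in sparse linear regression," *Proc. FOCS*, 2021.

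[10] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

[11] G. Chandrasekaran, R. Meka and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[12] X. Chen, D. M. Kane, E. Price and Z. Song, "Fourier-sparse interpolation without a frequency gap," *Proc. FOCS*, 2016.

[13] D. Cai, X. Chen, X. Shao and Y. Wang, "Improved algorithms for learning Fourier-sparse signals," arXiv:2608.06385, 2026.

[14] A. Fannjiang and W. Liao, "Coherence pattern-guided compressive sensing with unresolved grids," *SIAM J. Imaging Sci.*, 2012.

[15] E. Ben-Sasson, S. Lovett and N. Ron-Zewi, "An additive combinatorics approach relating rank to communication complexity," *J. ACM*, 2014.

[16] T. Tao and V. H. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[17] B. Sudakov, E. Szemerédi and V. H. Vu, "On a question of Erdős and Moser," *Duke Math. J.*, 2005.

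[18] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, 1967.

[19] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, 2004.

[20] R. R. Bitmead and B. D. O. Anderson, "Asymptotically fast solution of Toeplitz and related systems of linear equations," *Linear Algebra Appl.*, 1980; M. Morf, "Doubling algorithms for Toeplitz and related equations," *Proc. ICASSP*, 1980.

[21] W. G. Gardner, "Efficient convolution without input-output delay," *J. Audio Eng. Soc.*, 1995.
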